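# Fixed resampling tables for the exact bootstrap: lower bounds and the power of sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap confidence intervals are usually computed from random resamples, and so depend on a seed. An obvious remedy is to publish one table of resamples and use it for every data set of size $n$. We ask how many rows such a table needs in order to reproduce the exact bootstrap distribution function of the sample mean within $\epsilon$, for all data. First, we prove that for small $\epsilon$, and $n$ large in terms of $\epsilon$, the answer is $n/\epsilon^2$ up to factors polylogarithmic in $1/\epsilon$. Second, we show that sorting the data reduces the answer, in the same regime and up to such factors, to $(\log n)/\epsilon^2$. This upper bound holds for all $n$, is attained with high probability by an ordinary random table, and extends to every exchangeable resampling scheme. Third, we show what can happen without sorting. For i.i.d. data with finite positive variance and a random table with between $\log^4 n$ and $o(n)$ rows, with probability tending to one, some ordering of the data shrinks the percentile interval to a vanishing fraction of its exact width.

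**Index terms**— Bootstrap method, derandomization, discrepancy, hyperplane arrangements, Monte Carlo simulation.

## 1 Introduction

Given data $\mathbf z=(z_1,\dots,z_n)\in\mathbb R^n$ with $n\ge2$, the bootstrap [Efron, 1979] measures the uncertainty in the sample mean $\hat\mu$ by drawing $n$ points from the data with replacement. A resample is described by its count vector $\mathbf w$, where $w_i$ is the number of times that position $i$ is drawn. The exact bootstrap distribution and its quantiles are

$$G_{\mathbf z}(\alpha):=\mathbb P\big(n^{-1}\mathbf z^T\mathbf w\le\alpha\big),\qquad H_{\mathbf z}(\beta):=\min\{\alpha:G_{\mathbf z}(\alpha)\ge\beta\},$$

and the percentile interval is $[H_{\mathbf z}(\beta),H_{\mathbf z}(1-\beta)]$.

Bertsimas and Sturt [2017] proved that these quantities are $\#P$-hard to compute. In practice they are estimated from a *table*, by which we mean a $B\times n$ matrix $\mathbf W$ whose rows $\mathbf w^1,\dots,\mathbf w^B$ are count vectors. The table gives the estimate

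$$\tilde G_{\mathbf z}(\alpha):=\frac1B\big|\{b:n^{-1}\mathbf z^T\mathbf w^b\le\alpha\}\big|,$$

whose quantiles we denote by $\tilde H_{\mathbf z}(\beta)$. Bertsimas and Sturt pointed out that an analyst can generate many tables and report the most favorable one. Their response was to design deterministic algorithms that do not resample.

A simpler response would be to fix the table once and for all. This also makes the bootstrap deterministic, and it leaves the usual computation unchanged. However, the standard accuracy guarantee, the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], applies to a data set chosen before the table is drawn. A published table should work for every data set. We therefore define

$$\operatorname{err}(\mathbf W):=\sup_{\mathbf z\in\mathbb R^n}\sup_{\alpha}|\tilde G_{\mathbf z}(\alpha)-G_{\mathbf z}(\alpha)|,\qquad \operatorname{err}^\uparrow(\mathbf W):=\sup_{z_1\le\dots\le z_n}\sup_{\alpha}|\tilde G_{\mathbf z}(\alpha)-G_{\mathbf z}(\alpha)|.$$

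Since $G_{\mathbf z}$ does not depend on the order of the data, $\operatorname{err}^\uparrow$ is the worst-case error of the procedure that sorts first. Let $B(n,\epsilon)$ and $B^\uparrow(n,\epsilon)$ be the smallest numbers of rows for which these two errors can be made at most $\epsilon$.

In this paper, we determine both numbers up to factors polylogarithmic in $1/\epsilon$, for small $\epsilon$ and large $n$. Sorting has no effect on the exact bootstrap, nor on the distribution of its Monte Carlo estimate for a given data set. Yet it reduces the size of a universal table exponentially.

### 1.1 Literature review

**Reducing the randomness of the bootstrap.** The algorithms of Bertsimas and Sturt [2017] and Pitschel [2019] compute or approximate the bootstrap distribution by convolution. Balanced [Davison et al., 1986], antithetic [Hall, 1989] and quasi-random [Do and Hall, 1991] resampling reduce the simulation error for a given data set, and antithetic resampling uses the ranks of the data to do so. We know of no earlier study of the number of resamples needed to serve all data sets at once.

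**Uniform approximation of halfspaces.** A class of sets with Vapnik–Chervonenkis (VC) dimension $D$ is approximated uniformly within $\epsilon$ by $O(D/\epsilon^2)$ random points [Vapnik and Chervonenkis, 1971, Talagrand, 1994]. Applied to halfspaces, this gives $B(n,\epsilon)=O(n/\epsilon^2)$. Pseudorandom generators give explicit but larger tables [Gopalan et al., 2018]. Sorting leaves the VC dimension linear in $n$, as we note in Section 3.

The closest results to our upper bound are the uniform Dvoretzky–Kiefer–Wolfowitz inequalities of Bartl and Mendelson [2023a,b]. Their second paper gives a bound of the same form as ours, with Talagrand's $\gamma_1$ functional in place of $\log n$. It requires bounded densities and subexponential tails, and they show that it can fail in the presence of atoms. The bootstrap distribution is purely atomic. Their lower bounds concern independent samples, while those of Beck [1984] concern arbitrary point sets in fixed dimension. We need a bound for arbitrary point sets in growing dimension.

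**Counting chambers.** Cover [1965] counted the subsets of a point set that can be cut off by halfspaces. Kabluchko et al. [2017] and Godland and Kabluchko [2020] studied the intersections of subspaces with the $n!$ cones obtained by ordering the coordinates. We borrow from Kabluchko et al. the idea of using exchangeability to average over these cones. The logarithm in our bound arises from the harmonic number, which is also the statistical dimension of the cone of sorted vectors [Amelunxen et al., 2014].

### 1.2 Contributions and structure

Our results are as follows, with $c$ and $C$ denoting positive absolute constants.

1. We prove lower bounds for every table, however it is designed. For $\epsilon\le c$,
$$B(n,\epsilon)\ge\frac{c\,n}{\epsilon^2\log^{14}(1/\epsilon)}\ \text{ if } n-1\ge\epsilon^{-2},\qquad B^\uparrow(n,\epsilon)\ge\frac{c\log n}{\epsilon^2\log^{14}(1/\epsilon)}\ \text{ if }\log_{16}n\ge\epsilon^{-2}.$$

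2. We prove that for all $n\ge2$ and $\epsilon\le1/2$,
$$B^\uparrow(n,\epsilon)\le\frac{C\log^2(1/\epsilon)\,\log n}{\epsilon^2},$$
and that a random table attains this bound with high probability. Thus, for each fixed small $\epsilon$, the optimal size is $\Theta(n)$ without sorting and $\Theta(\log n)$ with it.

3. We show that fixing a seed does not prevent manipulation. For i.i.d. data with finite positive variance and a random table with $\log^4n\le B=o(n)$, with high probability the interval can be collapsed by permuting the data.

4. We extend the upper bound to monotone $M$-estimators, to all exchangeable resampling weights, and to permutation tests with linear statistics.

Sections 2 through 5 treat these results in order, and Section 6 concludes. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

## 2 Lower bounds

In this section, we show that no design substantially improves on random sampling in the stated range of $\epsilon$. The idea is that accuracy on halfspaces forces the moment tensors of a table to be nearly correct, and this is impossible with few rows.

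### 2.1 The size of a table

Both lower bounds follow from the next lemma. Its hypothesis involves only nonnegative directions, which will let us apply it to sorted data.

**Lemma 2.1.** *For each even $d\ge4$ there is $c_d>0$ with the following property. Let $\boldsymbol\xi$ be a random vector in $\mathbb R^k$ such that, for all $\mathbf v\in\mathbb R^k$ and $t\ge0$,*

$$\mathbb E(\mathbf v^T\boldsymbol\xi)^2\ge\|\mathbf v\|^2/3,\qquad \mathbb P\big(|\mathbf v^T\boldsymbol\xi|>t\|\mathbf v\|\big)\le6e^{-t/2}.\tag{1}$$

*Let $\mathbf x$ be a random vector taking at most $B$ values. Suppose that $0<\epsilon\le c_d$ and*

$$\big|\mathbb P(\mathbf v^T\mathbf x\le\alpha)-\mathbb P(\mathbf v^T\boldsymbol\xi\le\alpha)\big|\le\epsilon\quad\text{for all }\mathbf v\ge\mathbf 0,\ \alpha\in\mathbb R.\tag{2}$$

*Then*

$$B\ge c_d\min\left\{\frac{k}{\epsilon^2\log^{4d-2}(1/\epsilon)},\ k^{d/2}\right\}.\tag{3}$$

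*Proof.* In this proof, $C$ denotes constants that depend only on $d$. Let $\lambda=\log(1/\epsilon)$, which we may assume is at least $2$, and let $\tau=2\log(6/\epsilon)\le C\lambda$. By (1), we have $\mathbb P(|\mathbf v^T\boldsymbol\xi|>\tau\|\mathbf v\|)\le\epsilon$, and $\|\mathbf v^T\boldsymbol\xi\|_{L^q}\le Cq\|\mathbf v\|$ for $q\ge1$. A *sign vector* is a uniformly random element of $\{-1,1\}^k$.

*Step 1: Reduction to bounded $\mathbf x$.* By (2), $\mathbb P(|\mathbf v^T\mathbf x|>\tau\|\mathbf v\|)\le3\epsilon$ for $\mathbf v\ge\mathbf 0$. Splitting a general $\mathbf v$ into its positive and negative parts $\mathbf v^+,\mathbf v^-$ gives

$$\mathbb P\big(|\mathbf v^T\mathbf x|>2\tau\|\mathbf v\|\big)\le6\epsilon.$$

For a sign vector $\mathbf u$ and fixed $\mathbf y$, we have $\mathbb E(\mathbf u^T\mathbf y)^4\le3\|\mathbf y\|^4$. The Paley–Zygmund inequality then gives $\mathbb P(|\mathbf u^T\mathbf y|\ge\|\mathbf y\|/2)\ge3/16$. Taking $\mathbf v=\mathbf u$ independent of $\mathbf x$, we deduce that $\mathbb P(\|\mathbf x\|>4\tau\sqrt k)\le32\epsilon$.

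Replace $\mathbf x$ by $\mathbf 0$ on this event. The new vector takes at most $B$ values, satisfies $\|\mathbf x\|\le4\tau\sqrt k$, and satisfies (2) with $33\epsilon$ in place of $\epsilon$.

*Step 2: Products of linear forms.* Define the tensor

$$\mathbf T:=\mathbb E\,\mathbf x^{\otimes d}-\mathbb E\,\boldsymbol\xi^{\otimes d}.$$

Fix unit vectors $\mathbf v_1,\dots,\mathbf v_d$ and put $Q(\mathbf y)=\prod_i\mathbf v_i^T\mathbf y$, so that $\langle\mathbf T,\mathbf v_1\otimes\dots\otimes\mathbf v_d\rangle=\mathbb EQ(\mathbf x)-\mathbb EQ(\boldsymbol\xi)$. Let $\mathcal A$ be the set of $\mathbf y$ for which all $2d$ numbers $|(\mathbf v_i^\pm)^T\mathbf y|$ are at most $\tau$. Each of $\mathbf x$ and $\boldsymbol\xi$ lies outside $\mathcal A$ with probability at most $C\epsilon$.

Substitute $\mathbf v_i=\mathbf v_i^+-\mathbf v_i^-$ in $Q$, expand, and apply the identity

$$s_1\cdots s_d=\frac1{d!}\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\Big(\sum_{i\in I}s_i\Big)^d.$$

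This expresses $Q$ as a linear combination of functions $(\mathbf v^T\mathbf y)^d$, with absolute coefficients summing to at most $C$. Each of these has $\mathbf v\ge\mathbf 0$, and $|\mathbf v^T\mathbf y|\le d\tau$ on $\mathcal A$.

Let $\bar Q$ be the same combination with $s^d$ replaced by $\min\{s^d,(d\tau)^d\}$. Then $\bar Q=Q$ on $\mathcal A$ and $|\bar Q|\le C\tau^d$ everywhere. The truncated function has total variation $2(d\tau)^d$, so (2) and integration by parts give

$$|\mathbb E\bar Q(\mathbf x)-\mathbb E\bar Q(\boldsymbol\xi)|\le C\epsilon\tau^d.$$

Since $\epsilon^{-1/\lambda}=e$, Hölder's inequality also gives

$$\mathbb E\big[|Q(\boldsymbol\xi)|\mathbb 1\{\boldsymbol\xi\notin\mathcal A\}\big]\le\|Q(\boldsymbol\xi)\|_{L^\lambda}(C\epsilon)^{1-1/\lambda}\le C\epsilon\lambda^d.$$

Combining these bounds and rescaling, we find that for arbitrary vectors $\mathbf v_1,\dots,\mathbf v_d$ there is a set $\mathcal A$ with $\mathbb P(\mathbf x\notin\mathcal A)\le C\epsilon$ and

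$$|\langle\mathbf T,\mathbf v_1\otimes\dots\otimes\mathbf v_d\rangle|\le C\epsilon\lambda^d\prod_i\|\mathbf v_i\|+\mathbb E\big[|Q(\mathbf x)|\mathbb 1\{\mathbf x\notin\mathcal A\}\big].\tag{4}$$

*Step 3: Random test vectors.* We control the last term of (4) by randomizing. Consider finitely many independent random signs, independent of $\mathbf x$. Call random vectors $\mathbf v_1,\dots,\mathbf v_d$ *admissible* if:

- the coordinates of $\mathbf v_i$ are polynomials of degree at most $r_i$ in these signs, where $\sum_ir_i\le2d-2$;
- $\mathbb E(\mathbf v_i^T\mathbf y)^2\le\|\mathbf y\|^2$ for every $i$ and every fixed $\mathbf y$.

The vectors may depend on one another. Bonami's inequality [O'Donnell, 2014, Theorem 9.21] states that $\|f\|_{L^q}\le(q-1)^{r/2}\|f\|_{L^2}$ for $q\ge2$ and any polynomial $f$ of degree at most $r$ in independent signs. Together with the inequalities of Hölder and Minkowski, it gives

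$$\mathbb E\prod_i\|\mathbf v_i\|\le Ck^{d/2},\qquad \|Q(\mathbf x)\|_{L^\lambda}\le\prod_i\|\mathbf v_i^T\mathbf x\|_{L^{d\lambda}}\le(d\lambda)^{d-1}(4\tau\sqrt k)^d,$$

where the norms are taken over both $\mathbf x$ and the signs. The event $\{\mathbf x\notin\mathcal A\}$ has probability at most $C\epsilon$ for each value of the signs. Averaging (4) and using Hölder's inequality as before, we obtain, for all admissible vectors,

$$\big|\mathbb E\langle\mathbf T,\mathbf v_1\otimes\dots\otimes\mathbf v_d\rangle\big|\le\rho\,k^{d/2},\qquad\text{where }\rho:=C\epsilon\lambda^{2d-1}.\tag{5}$$

We take $c_d$ small enough that $\rho\le6^{-d/2}/2$.

*Step 4: A subspace on which $\mathbf T$ is small.* Regard $\mathbf T$ as a $k\times k^{d-1}$ matrix. Write its singular value decomposition as $\mathbf U\boldsymbol\Sigma\mathbf V^T$, where $\mathbf U$ is orthogonal and $\mathbf V^T\mathbf V=\mathbf I_k$. Let $\mathbf v_2,\dots,\mathbf v_d$ be independent sign vectors, and set

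$$\mathbf g=\mathbf v_2\otimes\dots\otimes\mathbf v_d,\qquad\mathbf v_1=\mathbf U\mathbf V^T\mathbf g.$$

These vectors are admissible, because $\mathbb E\mathbf g\mathbf g^T=\mathbf I$ and $r_1=d-1$. Since $\mathbf v_1^T\mathbf T\mathbf g=\mathbf g^T\mathbf V\boldsymbol\Sigma\mathbf V^T\mathbf g$, inequality (5) becomes $\operatorname{tr}\boldsymbol\Sigma\le\rho k^{d/2}$.

Hence each of the $\lceil k/2\rceil$ smallest singular values is at most $2\rho k^{d/2-1}$. Let $\mathbf P$ be the orthogonal projection onto the span of the corresponding left singular vectors. In the Frobenius norm,

$$\|\mathbf P^{\otimes d}\mathbf T\|_F\le\|\mathbf P\mathbf T\|_F\le2\rho k^{(d-1)/2}.$$

If $\boldsymbol\xi'$ is an independent copy of $\boldsymbol\xi$, then

$$\|\mathbb E(\mathbf P\boldsymbol\xi)^{\otimes d}\|_F^2=\mathbb E(\boldsymbol\xi^T\mathbf P\boldsymbol\xi')^d\le C\,\mathbb E\|\boldsymbol\xi'\|^d\le Ck^{d/2}.$$

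The triangle inequality now yields

$$\|\mathbb E(\mathbf P\mathbf x)^{\otimes d}\|_F\le2\rho k^{(d-1)/2}+Ck^{d/4}.\tag{6}$$

*Step 5: The diagonal terms.* Let $\mathbf u_1,\dots,\mathbf u_{d/2}$ be independent sign vectors, and apply (5) to the admissible vectors $\mathbf v_{2i-1}=\mathbf v_{2i}=\mathbf P\mathbf u_i$. This gives

$$\big|\mathbb E\|\mathbf P\mathbf x\|^d-\mathbb E\|\mathbf P\boldsymbol\xi\|^d\big|\le\rho k^{d/2}.$$

By (1), $\mathbb E\|\mathbf P\boldsymbol\xi\|^2\ge k/6$. Jensen's inequality and the bound on $\rho$ then imply $\mathbb E\|\mathbf P\mathbf x\|^d\ge\frac12(k/6)^{d/2}$.

Let $\mathbf x$ take the values $\mathbf x_b$ with probabilities $p_b$. Since $d$ is even, we may discard off-diagonal terms, as in the bound of Welch [1974]:

$$\|\mathbb E(\mathbf P\mathbf x)^{\otimes d}\|_F^2=\sum_{b,b'}p_bp_{b'}(\mathbf x_b^T\mathbf P\mathbf x_{b'})^d\ge\sum_bp_b^2\|\mathbf P\mathbf x_b\|^{2d}\ge\frac{(\mathbb E\|\mathbf P\mathbf x\|^d)^2}{B}\ge\frac{(k/6)^d}{4B}.$$

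Comparing with (6) gives $B^{-1/2}\le C(\rho k^{-1/2}+k^{-d/4})$, which implies (3). $\square$

We now apply the lemma to the bootstrap.

**Theorem 2.1.** *Let $d\ge4$ be even and $0<\epsilon\le c_d$. A table with $\operatorname{err}(\mathbf W)\le\epsilon$ satisfies (3) with $k=n-1$. A table with $\operatorname{err}^\uparrow(\mathbf W)\le\epsilon$ satisfies (3) with $k=\lceil\log_{16}n\rceil$.*

*Proof.* Suppose that $\mathbf A$ is an $n\times k$ matrix whose columns each sum to zero, and that the eigenvalues of $\mathbf A^T\mathbf A$ lie in $[1/3,5/3]$. Set $\boldsymbol\xi=\mathbf A^T\mathbf w$ and $\mathbf x=\mathbf A^T\mathbf w^b$, with $b$ uniform on $\{1,\dots,B\}$.

For $\mathbf v\ne\mathbf 0$, the variable $\mathbf v^T\boldsymbol\xi$ is a sum of $n$ independent draws from the entries of $\mathbf y=\mathbf A\mathbf v$. It has mean zero and variance $\|\mathbf y\|^2\ge\|\mathbf v\|^2/3$. Since $\|\mathbf y\|\le2\|\mathbf v\|$, and $e^s\le1+s+s^2$ for $|s|\le1$,

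$$\mathbb E\exp\left(\pm\frac{\mathbf v^T\boldsymbol\xi}{2\|\mathbf v\|}\right)\le\left(1+\frac1n\right)^n\le e.$$

Thus (1) holds. Condition (2) says that the table is accurate on the data sets $\mathbf A\mathbf v$ with $\mathbf v\ge\mathbf 0$.

For the first claim, let the columns of $\mathbf A$ be an orthonormal basis of the vectors with sum zero.

For the second, let $m_j=16^{j-1}<n$ for $j=1,\dots,k$. Let the column $\mathbf a_j$ be the indicator of the last $m_j$ positions, centered and scaled to unit length. Then $\mathbf A\mathbf v$ is sorted whenever $\mathbf v\ge\mathbf 0$. For $i<j$,

$$0\le\mathbf a_i^T\mathbf a_j=\sqrt{\frac{m_i(n-m_j)}{m_j(n-m_i)}}\le4^{i-j}.$$

The off-diagonal entries in each row of $\mathbf A^T\mathbf A$ therefore sum to at most $2/3$, and Gershgorin's theorem gives the required eigenvalue bounds. $\square$

The case $d=4$ gives the bounds in Section 1.2. Larger $d$ extends them to all $k^{-(d-2)/4}\le\epsilon\le c_d$, at the cost of a higher power of $\log(1/\epsilon)$. The proof also applies when the rows are arbitrary real vectors with unequal probabilities.

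### 2.2 Approximating the Gaussian distribution

The standard Gaussian vector satisfies (1), so the lemma has a consequence outside the bootstrap.

**Corollary 2.1.** *Let $k^{-1/2}\le\epsilon\le c_4$. A probability measure that agrees within $\epsilon$ with the standard Gaussian measure on every halfspace of $\mathbb R^k$ has at least $c_4k\epsilon^{-2}\log^{-14}(1/\epsilon)$ points in its support.*

Random sampling achieves $O(k/\epsilon^2)$ points, and so is optimal in this range up to the logarithmic factor.

## 3 A logarithmic table for sorted data

In this section, we analyze the following procedure.

> **Algorithm 1**
>
> **Step 1 (performed once):** Draw $B$ independent resamples of $n$ positions, and publish the table $\mathbf W$ of their count vectors.
>
> **Step 2:** Given a data set, sort it to obtain $z_1\le\dots\le z_n$.
>
> **Step 3:** Return the empirical distribution of the entries of $n^{-1}\mathbf W\mathbf z$.

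The VC dimension cannot explain why sorting helps. Consider the count vectors $\mathbf 1+\mathbf e_{4j-3}-\mathbf e_{4j-2}-\mathbf e_{4j-1}+\mathbf e_{4j}$ for $j\le n/4$. The $j$-th has mean above $\hat\mu$ exactly when $z_{4j}-z_{4j-1}>z_{4j-2}-z_{4j-3}$. These gaps can be chosen freely, so sorted data shatter $\lfloor n/4\rfloor$ resamples.

We show instead that sorted data cut out few subsets of a *typical* table. Section 3.1 proves this by counting, and Section 3.2 converts the count into an error bound. Throughout, we write

$$L:=2+\log n.$$

### 3.1 A counting argument

Consider linear forms $\ell_1,\dots,\ell_n$ and $g_1,\dots,g_m$ on a real vector space of dimension $r$. The kernels of the nonzero forms among the $\ell_i-\ell_j$ and the $g_b$ divide the space into open regions. Let $R(n,m,r)$ be the largest possible number of regions.

**Lemma 3.1.** *For all $n\ge1$, $m,r\ge0$ and $s\in(0,1]$,*

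$$R(n,m,r)\le s^{-r}(1+s)^m\prod_{i=1}^{n-1}(1+is).$$

*Proof.* We have $R(n,m,0)=R(1,0,r)=1$, so the bound holds in these cases. Inserting a new hyperplane increases the number of regions by the number of pieces into which the earlier hyperplanes cut it. Therefore, for $m,r\ge1$,

$$R(1,m,r)\le R(1,m-1,r)+R(1,m-1,r-1).$$

For $n\ge2$, start without $\ell_n$ and insert the hyperplanes $\{\ell_n=\ell_i\}$ one at a time, skipping any that are repeated or degenerate. On $\{\ell_n=\ell_i\}$, the equation $\ell_n=\ell_j$ coincides with $\ell_i=\ell_j$. This hyperplane is thus cut into at most $R(n-1,m,r-1)$ pieces, and

$$R(n,m,r)\le R(n-1,m,r)+(n-1)R(n-1,m,r-1).$$

The claimed upper bound satisfies both recursions with equality, so the result follows by induction. $\square$

For an $m\times n$ matrix $\mathbf X$, let $\mathcal S(\mathbf X)$ be the family of all sets of the form

$$\{b:(\mathbf X\mathbf z)_b\le t\},\qquad z_1\le\dots\le z_n,\quad t\in\mathbb R.$$

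**Lemma 3.2.** *If the distribution of a random $m\times n$ matrix $\mathbf X$ is invariant under permutations of its columns, then*

$$\mathbb E|\mathcal S(\mathbf X)|\le\exp\big(2\sqrt{mL}\big).$$

*Proof.* If $m<L$, the trivial bound $2^m$ suffices. Assume that $m\ge L$. Fix $\mathbf X$, and let $\mathbf X^\pi$ have entries $X_{b,\pi(i)}$. In the space $\mathbb R^{n+1}$ of pairs $(\mathbf y,t)$, consider the hyperplanes $y_i=y_j$ and $(\mathbf X\mathbf y)_b=t$.

Suppose that $S\in\mathcal S(\mathbf X^\pi)$ is defined by $(\mathbf z,t)$. By increasing $t$ slightly and then perturbing $\mathbf z$, we may assume that $\mathbf z$ is strictly increasing and that no entry of $\mathbf X^\pi\mathbf z$ equals $t$. Put $y_{\pi(i)}=z_i$. Then $(\mathbf y,t)$ lies in a region, and this region determines both $\pi$ and $S$. Consequently,

$$\frac1{n!}\sum_\pi|\mathcal S(\mathbf X^\pi)|\le\frac{R(n,m,n+1)}{n!}\le\frac{(1+s)^m}{ns^2}\prod_{i=1}^{n-1}\left(1+\frac1{is}\right)\le\exp\left(ms+\frac Ls\right).$$

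The second inequality is Lemma 3.1. The third uses $s^{-2}\le e^{1/s}$ and $\sum_{i<n}1/i\le1+\log n$. Set $s=\sqrt{L/m}$ and take expectations. $\square$

### 3.2 Error of the algorithm

For $\eta\in(0,1]$, call a subfamily of $\mathcal S(\mathbf W)$ *$\eta$-separated* if any two of its members differ in more than $\eta B$ elements. Let $M_\eta$ be the largest size of such a subfamily. We bound $M_\eta$ using the subsampling idea of Dudley [1978].

**Lemma 3.3.** *For the table of Algorithm 1, $\mathbb E\log M_\eta\le17L/\eta$.*

*Proof.* Form $\mathbf X$ by drawing $m$ rows of $\mathbf W$ uniformly with replacement. Its distribution is invariant under column permutations, so Lemma 3.2 applies.

Condition on $\mathbf W$ and fix an $\eta$-separated family of size $M_\eta$. For a member $S$, let $N_S$ count the members that agree with $S$ on all the drawn rows. Two distinct members agree with probability at most $e^{-\eta m}$, so $\mathbb E[N_S\mid\mathbf W]\le1+M_\eta e^{-\eta m}$. The family induces $\sum_S1/N_S$ distinct members of $\mathcal S(\mathbf X)$. By Jensen's inequality,

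$$\mathbb E\big[|\mathcal S(\mathbf X)|\,\big|\,\mathbf W\big]\ge\frac{M_\eta}{1+M_\eta e^{-\eta m}}.$$

The right side is at least $e^{\eta m}/2$ when $\log M_\eta\ge\eta m$. Hence, for all $m\ge m_0:=\lceil16L/\eta^2\rceil$,

$$\mathbb P(\log M_\eta\ge\eta m)\le2\exp\big(2\sqrt{mL}-\eta m\big)\le2e^{-\eta m/2}.$$

Summing these tail bounds, and using $1-e^{-\eta/2}\ge\eta/3$ and $L\ge2$, we obtain

$$\mathbb E\log M_\eta\le\eta m_0+2\eta\sum_{m\ge m_0}e^{-\eta m/2}\le\frac{16L}\eta+1+6e^{-16}\le\frac{17L}\eta.\qquad\square$$

We can now prove the main upper bound.

**Theorem 3.1.** *Let $B\ge L$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the table of Algorithm 1 satisfies*

$$\operatorname{err}^\uparrow(\mathbf W)\le\left(20+9\log_2\frac BL\right)\sqrt{\frac LB}+\sqrt{\frac{\log(1/\delta)}{2B}}.\tag{7}$$

*In particular, for $\epsilon\le1/2$, a table with $B=O\big(\epsilon^{-2}[\log^2(1/\epsilon)\log n+\log(1/\delta)]\big)$ rows has $\operatorname{err}^\uparrow(\mathbf W)\le\epsilon$ with probability at least $1-\delta$.*

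*Proof.* We use three standard tools: symmetrization, the sub-Gaussian maximal inequality, and the bounded differences inequality [Boucheron et al., 2013]. Let $\zeta_1,\dots,\zeta_B$ be independent random signs, independent of $\mathbf W$, and write $\zeta(S)=\sum_{b\in S}\zeta_b$. Symmetrization gives

$$\mathbb E\operatorname{err}^\uparrow(\mathbf W)\le\frac2B\,\mathbb E\max_{S\in\mathcal S(\mathbf W)}|\zeta(S)|.$$

Condition on $\mathbf W$. Let $\mathcal N_0=\{\emptyset\}$, and for $j\ge1$ let $\mathcal N_j$ be a largest $2^{-j}$-separated family. Every member of $\mathcal S(\mathbf W)$ differs from some member of $\mathcal N_j$ in at most $2^{-j}B$ elements.

Put $J=\lceil\frac12\log_2(B/L)\rceil$. Given $S$, let $S_J$ be a nearest member of $\mathcal N_J$ to $S$, and let $S_{j-1}$ be a nearest member of $\mathcal N_{j-1}$ to $S_j$. Ties are broken by a fixed rule. Then

$$|\zeta(S)|\le2^{-J}B+\sum_{j=1}^J|\zeta(S_j)-\zeta(S_{j-1})|.$$

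As $S$ varies, the $j$-th difference ranges over at most $M_{2^{-j}}$ sums, each of at most $2^{1-j}B$ independent signs. The conditional expectation of its largest absolute value is therefore at most

$$\sqrt{2\cdot2^{1-j}B\log(2M_{2^{-j}})}.$$

By Jensen's inequality and Lemma 3.3, the expectation of this quantity over $\mathbf W$ is at most $\sqrt{72BL}\le9\sqrt{BL}$. Since $2^{-J}\le\sqrt{L/B}$,

$$\mathbb E\operatorname{err}^\uparrow(\mathbf W)\le2(1+9J)\sqrt{L/B}\le\big(20+9\log_2(B/L)\big)\sqrt{L/B}.$$

Changing one row changes $\operatorname{err}^\uparrow(\mathbf W)$ by at most $1/B$, so the bounded differences inequality gives (7). $\square$

If $\operatorname{err}^\uparrow(\mathbf W)\le\epsilon$, then every sorted data set and every $\beta\in(\epsilon,1-\epsilon)$ satisfy

$$H_{\mathbf z}(\beta-\epsilon)\le\tilde H_{\mathbf z}(\beta)\le H_{\mathbf z}(\beta+\epsilon).$$

This guarantee controls the level of a quantile, whereas the approximation scheme of Bertsimas and Sturt controls its value. It holds even for data chosen after the table is published. Moreover, by a union bound, allowing an analyst to choose among $K$ random tables costs only $O(\epsilon^{-2}\log K)$ additional rows.

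## 4 Manipulation by reordering

In this section, we show that the failure of small tables on unsorted data does not require unusual data values. Permuting an ordinary data set is enough.

For nonconstant $\mathbf z$, let $\hat\sigma^2=n^{-2}\sum_i(z_i-\hat\mu)^2$ be the variance of the exact bootstrap distribution. Let $\theta$ be the fraction of this sum contributed by its $\min\{2B,n\}$ largest terms. For example, $\theta\le6B/n$ when $\mathbf z=(1,\dots,n)$. Finally, define

$$\kappa:=\max_{i\ne j}\frac1{2B}\sum_{b=1}^B(w_i^b-w_j^b)^2.$$

**Theorem 4.1.** *For every table and every nonconstant $\mathbf z$, some rearrangement $\mathbf z'$ of $\mathbf z$ satisfies*

$$\frac1B\sum_{b=1}^B\big(n^{-1}\mathbf z'^T\mathbf w^b-\hat\mu\big)^2\le\kappa\theta\hat\sigma^2.$$

*Consequently, for $0<\beta\le1/2$, both $\tilde H_{\mathbf z'}(\beta)$ and $\tilde H_{\mathbf z'}(1-\beta)$ lie within $\hat\sigma\sqrt{\kappa\theta/\beta}$ of $\hat\mu$.*

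*Proof.* We combine a vertex argument in the style of Beck and Fiala [1981] with randomized pipage rounding [Chekuri et al., 2010]. Since the rows sum to $n$, we may assume that $\hat\mu=0$.

Let $\Pi$ be the convex hull of the rearrangements of $\mathbf z$. It contains their average, which is $\mathbf 0$. A linear function with distinct coefficients has a unique maximizer on $\Pi$, by the rearrangement inequality. It follows that every edge of $\Pi$ is parallel to some $\mathbf e_i-\mathbf e_j$.

Choose a vertex $\mathbf y$ of the nonempty polytope $\Pi\cap\ker\mathbf W$, and let $F$ be the smallest face of $\Pi$ containing $\mathbf y$. Then $\dim F\le B$, since otherwise $F\cap\ker\mathbf W$ would contain a segment with $\mathbf y$ in its interior. The directions within $F$ are spanned by at most $B$ edge directions. Hence only a set $I$ of at most $2B$ coordinates can vary on $F$.

We now run a random walk from $\mathbf y$. If the current point is not a vertex of $\Pi$, take the smallest face containing it and the direction of any edge of that face. The line through the point in this direction meets the face in a segment. Move to one of its endpoints, with probabilities chosen so that the expected move is zero. Each move lowers the dimension of the smallest face, so the walk ends at a vertex $\mathbf z'$ of $F$.

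Every move $\boldsymbol\Delta$ is a multiple of some $\mathbf e_i-\mathbf e_j$, and thus $B^{-1}\|\mathbf W\boldsymbol\Delta\|^2\le\kappa\|\boldsymbol\Delta\|^2$. Since $\mathbf W\mathbf y=\mathbf 0$ and martingale increments are orthogonal,

$$\frac{\mathbb E\|\mathbf W\mathbf z'\|^2}{B}\le\kappa\,\mathbb E\|\mathbf z'-\mathbf y\|^2=\kappa\sum_{i\in I}\operatorname{Var}(z_i')\le\kappa\,\mathbb E\sum_{i\in I}(z_i')^2\le\kappa\theta n^2\hat\sigma^2.$$

Some outcome of the walk therefore proves the first claim. The second follows from Chebyshev's inequality, since at least a fraction $\beta$ of the rows lie weakly on each side of either quantile. $\square$

**Corollary 4.1.** *Let the data be i.i.d. with finite positive variance, and fix $\beta\in(0,1/2)$. Let $\mathbf W$ be a random table with $\log^4n\le B=o(n)$. With probability tending to one, some ordering of the data makes the computed percentile interval $o(1)$ times as wide as the exact one, although $\operatorname{err}^\uparrow(\mathbf W)=o(1)$.*

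*Proof.* We first show that $\kappa\le2$ with probability tending to one. We have $\mathbb P(w_i\ge t)\le1/t!$ for integers $t\ge 1$, so with probability tending to one, all entries of $\mathbf W$ are at most $\log n$. For $i\ne j$, the variables

$$\min\{(w_i^b-w_j^b)^2/2,\ \log^2n\},\qquad b=1,\dots,B,$$

are independent with mean at most $1$. By Chernoff's bound, their average exceeds $2$ with probability at most $\exp(-B/(3\log^2n))$. A union bound over the pairs $(i,j)$ proves the claim.

For any $K>0$, the $2B$ largest squared deviations sum to at most

$$2BK^2+\sum_i(z_i-\hat\mu)^2\,\mathbb 1\{|z_i-\hat\mu|>K\}.$$

The law of large numbers, followed by $K\to\infty$, gives $\theta\to0$ almost surely. Theorem 4.1 thus provides an interval of width $o(\hat\sigma)$.

By the bootstrap central limit theorem [Bickel and Freedman, 1981], the exact width divided by $\hat\sigma$ tends almost surely to $2\Phi^{-1}(1-\beta)>0$, where $\Phi$ is the standard normal distribution function. The last assertion follows from Theorem 3.1. $\square$

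## 5 Extensions

Section 3 used only two properties of the table: its rows are independent copies of $\mathbf w$, and the coordinates of $\mathbf w$ are exchangeable. The same proofs therefore give the following result. Measurability is not an issue, since the supremum defining $\operatorname{err}^\uparrow$ may be restricted to rational $\mathbf z$ and $\alpha$.

**Theorem 5.1.** *Let $\mathbf w$ be any random vector in $\mathbb R^n$ with exchangeable coordinates. Define $G_{\mathbf z}$ using $\mathbf w$, and let the rows of $\mathbf W$ be $B\ge L$ independent copies of $\mathbf w$. Then (7) holds with probability at least $1-\delta$.*

No moment or density assumption is needed. The theorem covers the Bayesian bootstrap, the $m$-out-of-$n$ bootstrap, subsampling, and i.i.d. multiplier weights. It also covers permutation tests with statistic $\sum_ic_iz_i$ for a fixed vector $\mathbf c$, by taking $\mathbf w$ to be a random rearrangement of $\mathbf c$. For example, given the two group sizes, a single list of $O(\epsilon^{-2}\log^2(1/\epsilon)\log n)$ permutations yields every one-sided permutation $p$-value for a difference of means within $\epsilon$.

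Returning to count vectors, one table also serves many statistics at once. For a statistic $n^{-1}\sum_if(z_i)$, it suffices to sort the values $f(z_i)$. Monotone $M$-estimators are handled as follows.

**Corollary 5.1.** *Suppose that $\operatorname{err}^\uparrow(\mathbf W)\le\epsilon$. Let $\psi(z,t)$ be nondecreasing in $z$, and nonincreasing and right-continuous in $t$. For every sorted data set, the table approximates within $\epsilon$ the exact bootstrap distribution function of*

$$\hat t(\mathbf w):=\inf\Big\{t:\sum_iw_i\psi(z_i,t)\le0\Big\}.$$

*Proof.* We have $\hat t(\mathbf w)\le\alpha$ if and only if $\sum_iw_i\psi(z_i,\alpha)\le0$. The vector with entries $\psi(z_i,\alpha)$ is sorted, so the bound on $\operatorname{err}^\uparrow$ applies. $\square$

Examples include all sample quantiles, expectiles, and Huber's location estimator with a fixed scale.

## 6 Conclusion

We asked whether the bootstrap can be made deterministic by fixing its resamples in advance. At any fixed small accuracy, this takes $\Theta(n)$ resamples for data in arbitrary order and $\Theta(\log n)$ for sorted data. A protocol that specifies a seed should therefore also specify that the data be sorted.

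Several questions remain open. The powers of $\log(1/\epsilon)$ in our bounds do not match, and the constants in (7) are too large to guide the choice of $B$ in practice. Our tables are obtained by sampling once, and we do not give an efficient deterministic construction. Finally, our argument does not cover the studentized mean, whose level sets are not halfspaces in $\mathbf w$.
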